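# Minimax Dynamic Regret under Unknown Low-Rank Drift in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward learning in communicating MDPs whose transition kernel drifts along an unknown $K$-dimensional subspace, apart from shocks. Our algorithm **SCOPE** (Subspace-Corrected Occupancy Planning and Execution) has dynamic regret

$$\widetilde{\mathcal O}\Big(\Xi^{1/3}T^{2/3}+\mathrm{poly}(S,A,D)\sqrt{(1+\Gamma+\Xi)T}\Big),\qquad \Xi\asymp(SA+DK)B_r+D^2KB_p .$$

Here $S$ and $A$ count states and actions, $D$ bounds the diameter, and $B_r,B_p$ are the reward and transition variation budgets. We allow $\Gamma$ arbitrary shocks, and further shocks of total size up to $(SA)^{-14}B_p$. The leading cost of transition drift, $(D^2KB_p)^{1/3}T^{2/3}$, is free of $S$ and $A$. It improves the best previous $T^{2/3}$ bound by the factor $(DS^2A/K)^{1/3}$ and needs no mixing, coverage or incoherence condition. A lower bound shows that this term is optimal in all four parameters, up to logarithms. It also shows that $\sqrt T$ regret is impossible even at rank one, and that the shock fraction must be inverse-polynomially small.

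## 1 Introduction

A learner in a drifting MDP must keep re-estimating its environment. Without structure, transition drift costs $\Omega((D^2SAB_p)^{1/3}T^{2/3})$ [6], because any state–action pair may have changed. If only $K$ factors drive the changes, one would like to pay for $K$ in place of $SA$.

Dam [1] introduced a low-rank-plus-shock model for this purpose. Theorem 2 there states the bound

$$\widetilde{\mathcal O}\big(DS\sqrt{AT}+L_{\max}(B_r+DB_p)+DS\sqrt{AB_p}+D\delta_BB_p+D\sqrt{KT}\big),$$

plus a planning term. Here $\delta_B$ is the shock fraction and $L_{\max}$ is the longest episode, which the theorem does not control. The term containing $L_{\max}$ gains nothing from low rank, and Section 9.1 shows that the bound is false when $L_{\max}=O(\sqrt T)$. We determine the rate that low rank does allow.

**Our contributions:**

1. **A rank-optimal bound.** Transition drift costs $(D^2KB_p)^{1/3}T^{2/3}$ to leading order, although the factors and the initial kernel are unknown (Theorem 1).
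2. **Planning without mixing.** We compute and execute plans that satisfy flow conservation only in a weak sense. This avoids the factor $S$ incurred by estimating whole transition vectors (Lemmas 4, 5 and 7).
3. **Subspace learning from the same data.** The factors are learned without a separate probing stage (Lemma 6).
4. **Lower bounds.** We match the leading term, and show that a shock fraction of about $1/\sqrt K$ removes the whole benefit of low rank (Theorem 2).

**Notation.** A *row* is a pair $x=(s,a)$, and $N=SA$. The norm $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row, and $\mathrm{sp}(f)=\max f-\min f$. Products and inequalities of vectors are entrywise. The symbols $C$ and $\lesssim$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\iota=\log(3NT/\delta)$.

**Related Work.** Variation budgets were studied for bandits in [2] and for communicating MDPs in [3, 4]. The best general bound we know is $\widetilde{\mathcal O}(DS^{2/3}A^{1/3}(B_r+B_p)^{1/3}T^{2/3}+DS\sqrt{AT})$, due to Wei and Luo [5]. Unlike ours, their algorithm does not need the budgets. For linear bandits, low-dimensional change has been exploited through isotropic probes [7] and historical data [8]. Treating drift as misspecification gives a factor $\sqrt d$ for finitely many arms in dimension $d$ [9]. We reach a cube root by averaging every row uniformly over time.

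Several tools are borrowed. The log-determinant barrier is from [11], and log-barriers on occupancy measures appear in [12]. Splitting off a reference value function follows [13]. Bounding average variance by the span is standard in stationary average-reward learning; see [14]. Separating sample requests from their collection is due to [15]; see also [16]. Our surveys follow [17]. Exponential weights on a net of subspaces is used in [10] for multi-task bandits. The lower bound adapts [2, 6, 18] and the near-orthogonal vectors of [19].

## 2 Problem set-up

**MDP sequence.** The MDPs $(r_t,P_t)$ are fixed in advance, and each has diameter at most an integer $D\ge1$. At step $t$ the learner plays a row $x_t=(s_t,a_t)$. It observes a reward in $[0,1]$ with conditional mean $r_t(x_t)$, and a state $s_{t+1}\sim P_t(\cdot|x_t)$.

**Variation budgets.** We assume $\sum_t\|r_{t+1}-r_t\|_\infty\le B_r$ and $\sum_t\|P_{t+1}-P_t\|_{1,\infty}\le B_p$.

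**Dynamic regret.** With $\rho_t^*$ the optimal average reward of $(r_t,P_t)$,
$$\mathrm{DynReg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(x_t)\big).$$

**Bellman notation.** Fix an MDP $(r,P)$. For $h\in\mathbb R^S$ and $x=(s,a)$, put $h(x)=h(s)$ and
$$\mathcal Lh=r+Ph-h,\qquad \mathcal E(h)(x)=\sum_{s'}P(s'|x)\big(h(s')-h(s)\big)^2 .$$
Expanding the square gives
$$\mathcal E(h)=P(h^2)-h^2-2h(Ph-h).\tag{1}$$

We use two standard facts [20, 21]. There is an optimal bias $h^*\in[0,D]^S$ with gap $z:=\rho^*-\mathcal Lh^*\ge0$. There is a distribution $\nu$ on rows with $\langle\nu,\mathcal Lh\rangle=\rho^*$ for all $h$. Pairing $\nu$ of one MDP with $h^*$ of another shows that their optimal gains differ by at most $\|r-r'\|_\infty+D\|P-P'\|_{1,\infty}$.

## 3 Structured drift model

**Assumption 1 (Low-rank drift with shocks).** There are at most $\Gamma$ times, called *breaks*, and subspaces $\mathcal V_t\subseteq\mathbb R^N$ of dimension at most $K$ that change only at breaks. At every other time,
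$$P_{t+1}-P_t=G_t+E_t,$$
where the columns of $G_t$ lie in $\mathcal V_t$ and $\sum_t\|E_t\|_{1,\infty}\le\delta_BB_p$. Here $1\le K\le N$.

The assumption of [1] is the special case $\Gamma=0$ and $G_t=\sum_{k\le K}u_k(t)v_kw_k^\top$. The learner knows the bounds $D,K,B_r,B_p,\delta_B,\Gamma$. It knows neither the subspaces, nor the breaks, nor any of the MDPs.

## 4 Phases and surveys

Let $C_0$ be a large absolute constant, and set
$$Z=2\lceil C_0N\iota\rceil,\quad \eta=Z^{-2},\quad m=Z^4,\quad J=Z^{10},\quad R=\Big\lceil\frac N{DK}\Big\rceil,\quad \bar\varepsilon=D^{-2}Z^{-7},$$
$$\Xi=(N+DK)B_r+D^2K(1+N^{14}\delta_B)B_p,\qquad \varepsilon_\star=\Big(\frac\Xi T\Big)^{1/3}+Z^6\sqrt{\frac{(1+\Gamma)DK}T}.\tag{2}$$
Our bound is trivial if $\varepsilon_\star>\bar\varepsilon$ (Appendix F), so assume $\varepsilon_\star\le\bar\varepsilon$.

**Schedule.** Phase $j$ consists of a *survey* of $D^3Z^6$ steps followed by $m$ *slots* of $4k_j$ steps. Put $W_j=mk_j$ and $\varepsilon_j=\sqrt{DK\iota/W_j}$. Let $k_1$ be the least power of two with $\varepsilon_1\le\bar\varepsilon$. Double $k_j$ after each phase until $\varepsilon_j\le\varepsilon_\star$, and then keep it fixed. The final values are written $W$ and $\varepsilon$, so $\varepsilon_\star/\sqrt2<\varepsilon\le\varepsilon_\star$.

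**Local drift.** Let $\Delta_j$ be the reward variation over phases $j-R,\dots,j$, plus $D$ times the transition variation over phases $j-1$ and $j$. Then
$$\sum_j\Delta_j\le(R+1)B_r+2DB_p.\tag{3}$$
Phase $j$ is *calm* if $\Delta_j\le1/(C_0\iota^2)$. In statements about phase $j$, the unindexed symbols $r,P,\rho^*,h^*,z,\nu,\mathcal L,\mathcal E$ refer to the MDP at its first step.

**Surveys.** Let $(r_j^\circ,P_j^\circ)$ be the empirical model formed from the first $n_0=D^2Z^5$ samples of each row in the phase, with operators $\mathcal L_j^\circ,\mathcal E_j^\circ$. A *trip* to a set of states repeats, until the set is hit, the $2D$-step policy with the largest hitting probability under $P_j^\circ$.

While some row lacks samples, the survey makes a trip to the set of states having such a row, and plays that row. These trips use only fully sampled rows. Spare steps are played arbitrarily, and missing samples are filled in arbitrarily if time runs out. The survey returns a reference function and variance weights:
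$$h_j^\circ\in\arg\min_{h\in[0,D]^S}\max_x\mathcal L^\circ_jh(x),\qquad \sigma_j^2=D+\mathcal E_j^\circ(h_j^\circ)\le2D^2 .$$

Lemmas 1–7 concern the full algorithm of Section 8. They hold together with probability at least $1-\delta$.

**Lemma 1 (Trips).** In a calm phase every trip takes $O(D\iota)$ steps, the survey finishes in time, and $\|r_j^\circ-r\|_\infty+D\|P_j^\circ-P\|_{1,\infty}\le\eta+\Delta_j$.

## 5 Regularized planning

A *candidate* $\theta$ consists of a kernel $P^\theta$ and a $K$-dimensional subspace $\mathcal V^\theta$. Grid the entries of the kernel and of the orthogonal projector with mesh $1/(NT)$, and keep one candidate from each occupied cell. The resulting set $\Theta$ has $\log|\Theta|\lesssim N^2\iota$.

Phase $j$ receives a candidate $\theta_j$ and a model $(\tilde r_j,\tilde P_j)$ with operator $\tilde{\mathcal L}_j$. Let $\varphi_x\in\mathbb R^K$ be the rows of a basis matrix of $\mathcal V^{\theta_j}$, and let $n_j(x)$ count the visits to $x$ in the previous $R-1$ phases. For a distribution $\mu$ on rows define
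$$\Lambda(\mu)=\sum_x\frac{\mu(x)\varphi_x\varphi_x^\top}{\sigma_j^2(x)},$$
$$\Phi_j(\mu)=\frac{\varepsilon_j}N\sum_x\log\mu(x)+\frac{\varepsilon_j}K\log\det\Lambda(\mu)+\frac{\varepsilon_j}{DK}\sum_x\log\big(n_j(x)+W_j\mu(x)\big).$$
The three terms encourage sampling of every row, of the drifting subspace, and of uncertain rewards.

Let $\mathcal H=[0,3D]^S$. The *plan* $(\mu_j,\tilde h_j)$ is a saddle point of
$$\max_\mu\min_{h\in\mathcal H}\ \langle\mu,\tilde{\mathcal L}_jh\rangle+\Phi_j(\mu).\tag{4}$$
Put $b_j=\nabla\Phi_j(\mu_j)$ and $I_j=\sum_x\frac{W_j\mu_j(x)}{n_j(x)+W_j\mu_j(x)}$.

**Lemma 2 (Saddle point).** There is a scalar $\tilde\rho_j$ such that
$$\tilde{\mathcal L}_j\tilde h_j+b_j=\tilde\rho_j,\qquad \langle\mu_j,\tilde{\mathcal L}_jh\rangle\ge\tilde\rho_j-\langle\mu_j,b_j\rangle\quad\text{for all }h\in\mathcal H.\tag{5}$$
Moreover $0<b_j\le11D$ and $\langle\mu_j,b_j\rangle=2\varepsilon_j+\varepsilon_jI_j/(DK)\le3N\varepsilon_j$. Replacing $\theta_j$ by another candidate changes each $\mu_j(x)$ by a factor of at most $6N^2$.

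Write $u_j=\tilde\rho_j-\rho^*$. The *cost* $g_j$ of the plan is the least $g\ge0$ such that
$$\langle\mu_j,z\rangle\le g,\qquad \langle\mu_j,f-Pf\rangle\le g+\frac{\langle\mu_j,\mathcal E(f)\rangle}{8D}\quad\text{for all }f\in[0,D]^S.\tag{6}$$
The second condition is the weak form of flow conservation. Its last term will absorb estimation noise.

**Lemma 3 (Coarse accuracy).** In a calm phase, $|u_j|+g_j\lesssim\eta+\Delta_j$.

## 6 Executing a plan without mixing

Each slot runs consecutive *passes* with quotas $q(x)=\lceil k_j\mu_j(x)\rceil$ until its time is up. Within a pass, $c(x)$ counts the *regular steps* at $x$, meaning the steps outside trips. The *level* of a state is $\ell(s)=\min_ac(s,a)/q(s,a)$, and a state is *open* if $\ell(s)<1$. While some state is open, the pass acts at the current state $s$ as follows.

- If $\ell(s)<2$, it takes a regular step with an action attaining the minimum.
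- Otherwise it makes a trip to an open state that has received the fewest trips in this pass.

In the first pass of each slot, the first $q(x)$ regular steps at $x$ are *marked*. A phase is *complete* if all $m$ first passes finish. Every row then has $mq(x)\ge W_j\mu_j(x)$ marked steps, divided equally among the slots.

**Lemma 4 (Execution).** A calm phase is complete. Its regret over any initial segment is at most
$$C\iota^2W_j(g_j+\Delta_j)+C\varepsilon_jW_j+\sum_{t\text{ regular}}\big(P_th^*(x_t)-h^*(s_{t+1})\big),$$
where the sum runs over that segment.

## 7 Online low-rank correction

### 7.1 Correcting the reference direction

In a complete phase, let $\hat P_j$ be the empirical kernel of the marked steps. Let $\hat r_j$ be the rowwise average of all rewards in phases $j-R+1,\dots,j$. Define
$$\langle v,v'\rangle_j=\sum_xw(x)v(x)v'(x),\qquad w=W_j\mu_j/\sigma_j^2 .$$
Let $\Pi_\theta$ be the orthogonal projector onto $\mathcal V^\theta$ for this inner product, and put $\mathrm{res}_\theta(y)=(I-\Pi_\theta)(y-P^\theta h_j^\circ)$.

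We denoise only the vector $\hat y_j=\hat P_jh_j^\circ$. Set $\kappa_j=-\mathrm{res}_{\theta_j}(\hat y_j)$ if $\|\mathrm{res}_{\theta_j}(\hat y_j)\|_j^2\le Z$, and $\kappa_j=0$ otherwise. The next model is
$$\tilde P_{j+1}=\hat P_j,\qquad \tilde r_{j+1}=\hat r_j+\kappa_j+\min\{\eta,b_j/8\}.\tag{7}$$

For the analysis, let $y_j$ be the average of $P_th_j^\circ$ over the starting times $t$ of the $m$ slots. Define the *misfit* $\chi_j\le3Z^2$ by
$$d_j(\theta)=\min\{Z,\|\mathrm{res}_\theta(y_j)\|_j^2\},\qquad \zeta_j=Z\min\Big\{1,\frac{\Delta_j}{m\varepsilon_j}\Big\},\qquad \chi_j=1+Z\big(d_j(\theta_j)+\zeta_j\big).$$

**Lemma 5 (Pointwise error).** Let $e_j(h)=\frac{\varepsilon_j}D\big(\chi_j\sigma_j^2+N^2\mathcal E(h-h_j^\circ)\big)$. If phase $j$ is calm, then for all $h\in\mathcal H$,
$$-C\big(\Delta_j+e_j(h)\big)\le\tilde{\mathcal L}_{j+1}h-\mathcal Lh\le\tfrac14b_j+C\big(\Delta_j+e_j(h)\big).$$

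### 7.2 Selecting the subspace

Let $\hat y_j^1$ and $\hat y_j^2$ be the versions of $\hat y_j$ computed from the odd and the even slots. The loss $\lambda_j(\theta)$ is $\langle\mathrm{res}_\theta(\hat y_j^1),\mathrm{res}_\theta(\hat y_j^2)\rangle_j$, clipped to $[-Z,Z]$. It is zero in an incomplete phase. Phases are grouped into *epochs* of $J$, and $\theta_j$ is drawn from
$$p_j(\theta)\propto\exp\Big(-Z^{-1}\sqrt{\log|\Theta|/J}\sum_{i<j\text{ in the same epoch}}\lambda_i(\theta)\Big).$$

**Lemma 6 (Total misfit).**
$$\sum_j\varepsilon_jW_j\chi_j\lesssim\varepsilon T+(1+\Gamma)Z^{12}\varepsilon W+W\sum_j\Delta_j+Z^{14}WD\delta_BB_p .$$

## 8 The SCOPE algorithm

**Algorithm 1 (SCOPE).** For $j=1,2,\dots$:

1. Run the survey to obtain $h_j^\circ$ and $\sigma_j^2$.
2. If $j=1$ or phase $j-1$ was incomplete, set $(\tilde r_j,\tilde P_j)=(r_j^\circ,P_j^\circ)$.
3. Draw $\theta_j\sim p_j$ and solve (4), breaking ties by a fixed rule.
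4. Run the $m$ slots as in Section 6.
5. Record $\lambda_j$. If the phase is complete, form the next model by (7).

## 9 Regret analysis

The error of the planned gain contracts from one phase to the next.

**Lemma 7 (Per-phase recursion).** Let $\omega_j=\langle\mu_j,b_j\rangle+\sum_{i=j-2}^j(\Delta_i+\varepsilon_i\chi_i)$. If phases $j-2,j-1,j$ are calm, then
$$|u_j|\le\tfrac14|u_{j-1}|+C\omega_j,\qquad g_j\le|u_{j-1}|+C\omega_j .$$

Summing over phases gives the main result.

**Theorem 1 (Main regret bound).** Under Assumption 1, with probability at least $1-\delta$, SCOPE satisfies
$$\mathrm{DynReg}_T=\widetilde{\mathcal O}\Big(\Xi^{1/3}T^{2/3}+D^3(SA)^{14}\sqrt{(1+\Gamma+\Xi)T}\Big),$$
where $\Xi=(SA+DK)B_r+D^2K\big(1+(SA)^{14}\delta_B\big)B_p$.

### 9.1 Interpretation and tightness

**Theorem 2 (Lower bound).** Let $S\ge2$, $A\ge4$ and $D\ge12\log_2S$. Let $T$ exceed a fixed polynomial in $N$, $D$, $B_r$, $B_p$ and the reciprocals of those of $B_r,B_p,\delta_B$ that are positive. For every algorithm there is an instance satisfying Assumption 1, in the factor form of [1], on which
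$$\mathbb E\,\mathrm{DynReg}_T\gtrsim\Big(NB_r+D^2B_p\min\Big\{N,\ K+\delta_BN\sqrt{K/\log N}\Big\}\Big)^{1/3}T^{2/3}.$$
This holds even if the factors $v_k,w_k$ are known.

**The minimax rate.** Suppose $\delta_B\le N^{-14}$, and either $DK\le SA$ or $B_r\le DB_p$. After a polynomial burn-in, Theorem 2 and Theorem 1 with $\delta=1/T$ identify the minimax expected regret as
$$\widetilde\Theta\Big(\big(SAB_r+D^2KB_p\big)^{1/3}T^{2/3}\Big).$$
Not knowing the factors therefore costs at most logarithms in the leading term.

**Shocks.** Rare shocks can be counted as breaks, and $\Gamma$ appears only in the $\sqrt T$ term. Frequent small shocks are more harmful. A transition term depending only on the rank requires $\delta_B=\widetilde{\mathcal O}(\sqrt K/N)$. At $\delta_B\ge\sqrt{\log N/K}$, the unstructured lower bound returns. Any sequence satisfies Assumption 1 with $K=N$ and $\delta_B=\Gamma=0$, so SCOPE can always attain the unstructured transition term $(D^2NB_p)^{1/3}T^{2/3}$.

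**The bound in [1].** Fix $S,A,D$ and take $K=B_p=1$ and $B_r=\delta_B=0$. That bound, including its planning term, becomes $\widetilde{\mathcal O}(\sqrt T+L_{\max})$. By Theorem 2, it cannot hold over this class with episodes capped at $T^c$ for any $c<2/3$.

## 10 Discussion

Low-rank drift leaves the exponent $2/3$ unchanged and replaces $SA$ by $K$. The analysis needs the rank in only one place, the estimate of $Ph^\circ$. Other relevant value functions differ from $h^\circ$ by functions with small variance along near-optimal plans, so tabular estimates suffice for them. The exact dependence on $\delta_B$ and an efficient implementation remain open.

# Appendices: detailed proofs

## A Concentration and proof of Lemma 1

**Conventions.** The constants in $C$, $O(\cdot)$ and $\lesssim$ do not depend on $C_0$, which is chosen last. The parameters satisfy
$$\varepsilon_j\le D^{-2}Z^{-7},\qquad \varepsilon_jW_j\ge D^3Z^7,\qquad k_j\ge DZ^{10},\qquad W\le T/5 .$$
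Phase $j$ lasts between $4W_j$ and $5W_j$ steps. For the analysis, the last phase runs to its end in $(r_T,P_T)$. Phase indices are dropped when they are clear.

**The good event.** Consider at most $2T$ martingale differences bounded by $M$, with total conditional variance $V$. By Freedman's inequality [22] and a union bound over dyadic values of $V$, their sum is $O(\sqrt{V\iota}+M\iota)$ except with probability $e^{-30\iota}$.

We use $O(N^2T^2)$ events with this failure probability, counting those for trip lengths. Each estimate holds conditionally on the past at the start of the interval it concerns. When its hypotheses rely on earlier events, we stop the process at their first failure. All events then hold with probability at least $1-\delta$. Given a past without failures, those concerning the slots of one phase hold with probability at least $1-T^{-4}$.

Fix a row $x=(s,a)$ and a time interval. Let $\mathcal I$ be the set of all visits, of regular steps, or of marked steps at $x$ in that interval. Each selection is predictable. Simultaneously for all $f\in\mathbb R^S$,
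$$\Big|\sum_{t\in\mathcal I}\big(f(s_{t+1})-P_tf(x)\big)\Big|\lesssim\sqrt{S\iota\sum_{t\in\mathcal I}\mathcal E_t(f)(x)}+S\iota\,\mathrm{sp}(f),\tag{8}$$
where $\mathcal E_t$ is defined by $P_t$. To see this, apply Freedman's inequality to $\mathbf 1\{s_{t+1}=s'\}-P_t(s'|x)$ for each $s'$. Then multiply by $|f(s')-f(s)|$, sum over $s'$, and use Cauchy–Schwarz.

In particular, the empirical transition vector is within $O(\sqrt{S\iota/|\mathcal I|})$ in $\ell_1$ of the average true vector. Likewise, the average reward is within $O(\sqrt{\iota/|\mathcal I|})$ of the average true mean.

**Proof of Lemma 1.** Since $n_0=D^2Z^5$, these bounds give the stated accuracy on every fully sampled row. Such rows, and all $P_t$ in the phase, are thus within $1/(16D)$ of $P$ in $\ell_1$. A perturbation of that size changes the probability of a $2D$-step event by at most $1/16$.

By Markov's inequality, some policy hits the target within $2D$ steps with probability at least $1/2$ under $P$. Pass from $P$ to $P^\circ$, optimize, pass back to $P$, and then pass to $(P_t)$. This shows that each attempt succeeds with conditional probability at least $1/2-3/16$. A trip therefore needs $O(\iota)$ attempts. The survey needs $O(Nn_0D\iota)$ steps, which is at most $D^3Z^6$. ∎

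## B Planning: proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The objective is affine in $h$ and concave in $\mu$. It tends to $-\infty$ at the boundary of the simplex, uniformly in $h$. So a saddle point with $\mu_j>0$ exists. First-order optimality in $\mu$ gives the equation in (5), and optimality in $h$ gives the inequality. Explicitly,
$$b_j(x)=\frac{\varepsilon_j}{N\mu_j(x)}+\frac{\varepsilon_j\,\varphi_x^\top\Lambda(\mu_j)^{-1}\varphi_x}{K\sigma_j^2(x)}+\frac{\iota}{\varepsilon_j(n_j(x)+W_j\mu_j(x))}.$$
Integrating against $\mu_j$ gives the formula for $\langle\mu_j,b_j\rangle$. The three terms also give
$$\frac\iota{W_j\mu_j}\le\frac{N\varepsilon_jb_j}D,\qquad \frac{\iota\,\varphi_x^\top\Lambda(\mu_j)^{-1}\varphi_x}{W_j}\le\frac{\varepsilon_jb_j(x)\sigma_j^2(x)}D,\qquad \frac\iota{n_j+W_j\mu_j}\le\varepsilon_jb_j.\tag{9}$$
The first of these implies that every vector $v$ satisfies
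$$v^2\le\|v\|_j^2/w\le\|v\|_j^2\,N\varepsilon_jb_j\sigma_j^2/D.\tag{10}$$

Suppose inductively that $|\tilde r_j|\le2$. Then $|\tilde{\mathcal L}_j\tilde h_j|\le5D$, so (5) gives $b_j\le10D+\langle\mu_j,b_j\rangle\le11D$. In a complete phase, (10) gives $\kappa_j^2\le22ZND^2\varepsilon_j\le\eta^2$. Hence $|\kappa_j|\le\eta$ and $|\tilde r_{j+1}|\le2$. Survey rewards lie in $[0,1]$, so the induction closes.

Finally, let primes denote the plan for another candidate, with the same model. By (5), $\langle\mu',b\rangle\le\tilde\rho-\tilde\rho'+\langle\mu',b'\rangle$. Adding the symmetric inequality gives $\langle\mu',b\rangle+\langle\mu,b'\rangle\le6N\varepsilon_j$. Since $b\ge\varepsilon_j/(N\mu)$, we get $\mu'\le6N^2\mu$. ∎

Call $h\in\mathcal H$ *$\alpha$-feasible* if $\mathcal Lh\le\rho^*+\alpha$. Call a distribution $\mu$ *$\alpha$-optimal* if $\langle\mu,\mathcal Lh\rangle\ge\rho^*-\alpha$ for all $h\in\mathcal H$.

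**Lemma B.1 (Variance along near-optimal plans).** If $\mu$ is $\alpha$-optimal and $h,h'$ are $\alpha$-feasible, then
$$\langle\mu,z\rangle\le\alpha,\qquad |\langle\mu,Pf-f\rangle|\le\alpha\,\mathrm{sp}(f)/D\quad\text{for all }f,$$
$$\langle\mu,\mathcal E(h-h')\rangle\lesssim D\alpha,\qquad \langle\mu,\mathcal E(h)\rangle\lesssim D(1+\alpha).$$

*Proof.* For $f\in[0,D]^S$, testing optimality at $h^*+f$ gives $\langle\mu,z\rangle+\langle\mu,f-Pf\rangle\le\alpha$. Taking $f=0$ gives the first claim. Since $z\ge0$, shifting, scaling and negating $f$ gives the second.

Next, $|\mathcal Lh-\rho^*|\le(\rho^*+\alpha-\mathcal Lh)+\alpha$, so $\langle\mu,|\mathcal Lh-\rho^*|\rangle\le3\alpha$. Hence $\langle\mu,|Pf-f|\rangle$ is at most $6\alpha$ for $f=h-h'$, and at most $1+3\alpha$ for $f=h$. In both cases $|f|\le3D$. Now use (1), applying the second claim to $f^2$. ∎

**Proof of Lemma 3.** We first show that
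$$\|\tilde{\mathcal L}_jh-\mathcal Lh\|_\infty\lesssim\eta+\Delta_j\quad\text{for all }h\in\mathcal H.$$
For the survey model this is Lemma 1. Otherwise phase $j-1$ was complete, and by (9) each row had at least $\iota/(11N\varepsilon_{j-1})$ marked steps. Sampling error then contributes $O(DN\sqrt{\varepsilon_{j-1}})\le\eta$. Drift contributes $O(\Delta_j)$, and the two corrections in (7) contribute at most $2\eta$.

Integrating the equation in (5) against $\nu$ bounds $u_j$ from below. The inequality in (5) at $h^*$ bounds it from above, since $3N\varepsilon_j\le\eta$. So $|u_j|\lesssim\eta+\Delta_j$.

Substituting back into (5) shows, for $\alpha=C(\eta+\Delta_j)$, that
$$\mu_j\text{ is }\alpha\text{-optimal, and }\tilde h_j,\ h_j^\circ\text{ are }\alpha\text{-feasible}.\tag{11}$$
For $h_j^\circ$ we used Lemma 1 and $\max\mathcal L_j^\circ h_j^\circ\le\max\mathcal L_j^\circ h^*$. Lemma B.1 now gives $g_j\le\alpha$. ∎

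## C Execution: proof of Lemma 4

**Counts follow levels.** A row is played regularly only when it attains the current level and that level is below $2$. Hence $c\le2q$ and $0\le c(x)-\ell(s)q(x)\le1$. It follows that $|c-k\mu\ell|\le3$.

**Trips to open states.** Fix a moment of a pass that is not inside a trip, and freeze $\ell$ at its current value. Let $F$ count the trips so far whose destinations are still open. Every trip started at level $2$. So no trip increased the frozen function $\ell$, and these $F$ trips each decreased it by more than $1$. Telescoping along the pass gives
$$F\le2+\sum_{t\text{ regular}}\big(\ell(s_{t+1})-\ell(s_t)\big).$$
Inequality (8) holds for all functions at once, so it applies to $\ell$. Use it for each row, together with AM–GM, and then replace $P_t$ by $P$:
$$F\le\big\langle c,\,P\ell-\ell+\tfrac18\mathcal E(\ell)\big\rangle+O(N^2\iota+k\Delta/D).$$
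By $|c-k\mu\ell|\le3$, the bound $\ell\le2$, and (1),
$$F\le k\big\langle\mu,\,\tfrac12(P(\ell^2)-\ell^2)-\tfrac14\mathcal E(\ell)\big\rangle+O(N^2\iota+k\Delta/D).$$
Apply (6) to $f=D(1-\ell^2/4)$, which satisfies $\mathcal E(f)\le D^2\mathcal E(\ell)$. It bounds the last inner product by $2g/D$. Thus at every such moment,
$$F\le F_0:=C\big(k(g+\Delta)/D+N^2\iota\big).$$

**All trips.** The trip counts of open states differ by at most one. When $i$ states are open, each has therefore received at most $F_0/i+1$ trips. A state receives no trips after it closes. Summing in the order of closing, a pass starts at most $F_0(1+\log S)+S+1=O(\iota F_0)$ trips. By Lemma 1 they occupy
$$O\big(\iota^2k(g+\Delta)+DN^2\iota^3\big)\tag{12}$$
steps. By Lemma 3 and calmness, this is at most $k$. A pass has at most $2(k+N)\le3k$ regular steps, so the first pass fits in its slot. The phase is complete.

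**Regret.** A trip step costs at most $1$. At a regular step,
$$\rho_t^*-r_t(x_t)=z(x_t)+\big(P_th^*(x_t)-h^*(s_{t+1})\big)+\big(h^*(s_{t+1})-h^*(s_t)\big)+O(\Delta).$$
Over any initial part of a pass, the first terms sum to at most $2\langle q,z\rangle\le2kg+4ND$. The third terms telescope to at most $D$ on each run of regular steps. So (12) bounds the regret of a pass, apart from the martingale terms.

A finished pass has at least $k$ steps, so a slot starts at most four passes. Multiply (12) by $4m$ and add the survey. The inequality $mDN^2\iota^3+D^3Z^6\lesssim\varepsilon_jW_j$ finishes the proof. ∎

## D Pointwise error: proof of Lemma 5

**Noise and bias.** For $i=1,2$ define
$$\xi^i(x)=\frac2{mq(x)}\sum_t\big(h^\circ(s_{t+1})-P_th^\circ(x)\big),$$
summing over the marked steps at $x$ in slots of parity $i$. This is a martingale sum whether or not the phase is complete. In a complete phase, write $\hat y^i=y+\beta^i+\xi^i$.

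Group the slots into consecutive pairs. Each pair has weight $2/m$ in both $y$ and $y+\beta^i$, for every row. Within a pair, $P_th^\circ$ varies by at most $D$ times the transition variation of that pair. Hence $\|\beta^i\|_\infty\le2\Delta/m$. Since $\sigma^2\ge D$,
$$\|v\|_j\le\sqrt{K\iota}\,\|v\|_\infty/\varepsilon_j\quad\text{for all }v.\tag{13}$$
Consequently,
$$\zeta_j<Z\quad\Longrightarrow\quad\|\beta^i\|_j\le\zeta_j/(20\sqrt Z).\tag{14}$$

Fix a vector $v$ determined before the slots begin. By Lemma 1 and calmness, $\mathcal E_t(h^\circ)\lesssim\sigma^2$ throughout the phase. The martingale $\langle v,\xi^i\rangle_j$ therefore has total conditional variance $O(\|v\|_j^2)$. Its increments are at most $2\|v\|_j\max_x\sqrt{D/(W_j\mu(x))}$, which is at most $\|v\|_j/\sqrt\iota$ by (9). Freedman's inequality gives $|\langle v,\xi^i\rangle_j|\lesssim\sqrt\iota\,\|v\|_j$.

Apply this to the indicators $\mathbf 1_x$ and to the vectors $\Pi_{\theta_j}\mathbf 1_x/w(x)$. The latter have squared norm $\varphi_x^\top\Lambda(\mu)^{-1}\varphi_x/W_j$. With (9) we obtain
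$$\|\xi^i\|_j\le C\sqrt{N\iota}\le\sqrt Z/20,\qquad |\Pi_{\theta_j}\xi^i|\lesssim\sqrt{\varepsilon_jb\sigma^2/D}.\tag{15}$$
The averages $\xi=(\xi^1+\xi^2)/2$ and $\beta=(\beta^1+\beta^2)/2$ obey the same bounds.

**Decomposition.** Put $f=h-h^\circ$ and $e=e_j(h)$. Without the last term of (7), the error is
$$\mathrm{err}=(\hat r-r)+(y+\beta-Ph^\circ)+(\kappa+\xi)+(\hat P-P)f .$$

1. By (9), $|\hat r-r|\lesssim\Delta+\sqrt{\varepsilon_jb}\le\Delta+\sqrt{be}$.

2. Each entry of the second term is an average of entries of $(P_t-P)h^\circ$, so its size is at most $\Delta$.

3. Let $\psi=d_j(\theta_j)+\zeta_j$. If $\psi\le Z/16$, then (14) gives $\|\mathrm{res}_{\theta_j}(y+\beta)\|_j\le2\sqrt\psi\le\sqrt Z/2$. By (15) the correction is accepted, and
$$\kappa+\xi=\Pi_{\theta_j}\xi-\mathrm{res}_{\theta_j}(y+\beta).$$
If $\psi>Z/16$, then $\|\kappa+\xi\|_j\le2\sqrt Z\le8\sqrt\psi$. In both cases (10) and (15) give
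$$|\kappa+\xi|\lesssim\sqrt{(1+N\psi)\varepsilon_jb\sigma^2/D}\le\sqrt{be}.$$

4. We have $\mathrm{sp}(f)\le4D$ and $\mathcal E_t(f)\le\mathcal E(f)+CD\Delta$. By (8), (9) and AM–GM,
$$|(\hat P-P)f|\lesssim\Delta+\sqrt{N^2\varepsilon_jb\,\mathcal E(f)/D}+N^2\varepsilon_jb .$$

Altogether, $|\mathrm{err}|\le C\Delta+C(\sqrt{be}+N^2\varepsilon_jb)$. By AM–GM the second summand is at most $b/8+C'e$. It is also at most $\eta$, because $b\le11D$ and $e\lesssim DZ^2\varepsilon_j$. Hence
$$|\mathrm{err}|\le\min\{\eta,b/8\}+C(\Delta+e).$$
Adding the last term of (7) proves both inequalities. ∎

## E Subspace selection: proof of Lemma 6

**The loss estimates the distance.** Condition on a past without failures, up to and including the draw of $\theta_j$. We claim that for every $\theta$,
$$\tfrac18d_j(\theta)-C(\zeta_j+1/T)\le\mathbb E\lambda_j(\theta)\le4d_j(\theta)+C(\zeta_j+1/T).\tag{16}$$
This is immediate if $\zeta_j=Z$. Otherwise $\Delta_j<m\varepsilon_j\le Z^{-3}$, so the phase is calm. Except with probability $T^{-4}$, it is complete and (14) and (15) hold. Put $v=\mathrm{res}_\theta(y_j)$ and $Q=I-\Pi_\theta$. The unclipped loss is
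$$\big\langle v+Q(\beta^1+\xi^1),\ v+Q(\beta^2+\xi^2)\big\rangle_j ,$$
and each perturbation of $v$ has norm at most $\sqrt Z/10$.

If $\|v\|_j^2>Z/4$, this product is at least $Z/8$. Then $d_j(\theta)/8\le\lambda_j(\theta)\le4d_j(\theta)$.

If $\|v\|_j^2\le Z/4$, there is no clipping. By (14), the loss is within $O(\zeta_j)$ of $Y=\langle v+Q\xi^1,v+Q\xi^2\rangle_j$. The vectors $\xi^1$ and $\xi^2$ sum martingale differences over disjoint times, so $\mathbb EY=\|v\|_j^2$. Also $|Y|\lesssim T^2$ always, so the exceptional event contributes $O(1/T)$. This proves (16).

**Removing the dependence on the draw.** The weights in $d_j$ depend on $\theta_j$. Define $\underline d_j$ in the same way, with $\mu_j$ replaced by the entrywise minimum of the plans of all candidates. The slot times are deterministic, so $\underline d_j$ is determined before $\theta_j$ is drawn. A weighted distance to an affine subspace is monotone in the weights. Lemma 2 therefore gives $\underline d_j\le d_j\le Z^2\underline d_j$.

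Fix an epoch and a deterministic candidate $\theta^*$. For every sequence of at most $J$ losses in $[-Z,Z]$, exponential weights satisfies [23, Theorem 2.2]
$$\sum_j\langle p_j,\lambda_j\rangle\le\sum_j\lambda_j(\theta^*)+2Z\sqrt{J\log|\Theta|}.$$
We combine this with (16) and three martingale estimates, each with error $O(Z\sqrt{J\iota})$. They compare the sums of $\underline d_j(\theta_j)$, $\langle p_j,\lambda_j\rangle$ and $\lambda_j(\theta^*)$ with the sums of their conditional means. The first two condition on the past before the draw, and the third also conditions on the draw. The result is
$$\sum_jd_j(\theta_j)\lesssim Z^2\Big(\sum_j\big(d_j(\theta^*)+\zeta_j\big)+J/T+Z^2\sqrt J\Big).\tag{17}$$

**A good candidate.** Consider an epoch other than the first that contains no break. All its phases have $\varepsilon_j=\varepsilon$, because doubling lasts at most $\log_2T\le J$ phases. Let $t_0$ be its first step, $\mathcal V$ its subspace, and $\Sigma$ the sum of its $\|E_t\|_{1,\infty}$.

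By Assumption 1, each $y_j$ is within $D\Sigma$ in sup norm of $P_{t_0}h_j^\circ+v$, for some $v\in\mathcal V$ with $\|v\|_\infty\le D+D\Sigma$. Extend $\mathcal V$ to dimension $K$, and let $\theta^*$ be the candidate in the cell of $(P_{t_0},\mathcal V)$. Then $y_j$ is within $\varrho=CD(\Sigma+1/T)$ of $P^{\theta^*}h_j^\circ+\mathcal V^{\theta^*}$ in sup norm. By (13),
$$d_j(\theta^*)\le Z\min\{1,\varrho^2/\varepsilon^2\}\le Z\varrho/\varepsilon .$$

Insert this into (17). We have $Z^5\sqrt J=J$ and $\varepsilon Z^3\zeta_j\le\Delta_j$. Also $Z^4D/T\le\varepsilon$, since $T\ge D/\varepsilon^2$. So within the epoch,
$$\varepsilon\sum_j\chi_j\lesssim\varepsilon J+\sum_j\Delta_j+Z^{14}D\Sigma .$$
Multiply by $W$ and sum over the at most $1+T/(WJ)$ such epochs. Each of the at most $1+\Gamma$ other epochs contributes at most $3Z^2J\varepsilon W$, since $\varepsilon_jW_j\le\varepsilon W$. ∎

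## F Full regret proof

### F.1 Proof of Lemma 7

Work in the MDP at the start of phase $j$, and put $\bar\Delta=\Delta_{j-2}+\Delta_{j-1}+\Delta_j$. Moving to this MDP from either of the two previous phases changes $\rho^*$, $\mathcal Lh$ and $\mathcal E(h)/D$ by $O(\bar\Delta)$ whenever $\mathrm{sp}(h)\lesssim D$.

Let $\alpha=C(\eta+\bar\Delta)\le1$. By (11), the distributions $\mu_j$ and $\nu$ are $\alpha$-optimal. The functions $\tilde h_j,\tilde h_{j-1},h^\circ_{j-1},h^\circ_{j-2}$ and $\bar h=\frac34h^*+\frac14\tilde h_{j-1}$ are $\alpha$-feasible. For any such $\mu$ and $h$, and $i\in\{j-2,j-1\}$, Lemmas 1 and B.1 give $\langle\mu,\sigma_i^2\rangle\lesssim D$ and
$$\langle\mu,e_i(h)\rangle\lesssim\varepsilon_i\chi_i+N^2\varepsilon_i\alpha\lesssim\omega_j.\tag{18}$$
The last step uses $N^2\eta\le1$ and $N^2\varepsilon_i\le1$.

**Lower estimate.** Integrate the equation in (5) against $\nu$. Lemma 5 for phase $j-1$ and (18) give $u_j\ge-C\omega_j$.

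**Upper estimate.** Equation (5) for phase $j-1$ and Lemma 5 for phase $j-2$ give
$$\mathcal L\tilde h_{j-1}+b_{j-1}\le\rho^*+u_{j-1}+C\big(\bar\Delta+e_{j-2}(\tilde h_{j-1})\big).\tag{19}$$
For $f\in[0,D]^S$ we have $\bar h+f\in\mathcal H$. The inequality in (5) and Lemma 5 for phase $j-1$ give
$$\tilde\rho_j\le\big\langle\mu_j,\ \tfrac34(\rho^*-z)+\tfrac14(\mathcal L\tilde h_{j-1}+b_{j-1})+Pf-f+Ce_{j-1}(\bar h+f)\big\rangle+C\omega_j .$$
Here
$$e_{j-1}(\bar h+f)\le2e_{j-1}(\bar h)+2N^2\varepsilon_{j-1}\mathcal E(f)/D+O(\bar\Delta),$$
and $2CN^2\varepsilon_{j-1}\le1/8$. Substituting (18) and (19) yields
$$u_j+\tfrac34\langle\mu_j,z\rangle+\langle\mu_j,f-Pf\rangle\le\tfrac14u_{j-1}+C\omega_j+\frac{\langle\mu_j,\mathcal E(f)\rangle}{8D}.$$
Together with $u_j\ge-C\omega_j$ and $z\ge0$, the case $f=0$ bounds $|u_j|$ and $\langle\mu_j,z\rangle$. General $f$ gives the second condition in (6). ∎

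### F.2 Proof of Theorem 1

Suppose first that $\varepsilon_\star>\bar\varepsilon$. Then one of its two summands exceeds $\bar\varepsilon/2$. This implies $T\lesssim D^3Z^{11}\sqrt{\Xi T}$ or $T\lesssim D^3Z^{14}\sqrt{(1+\Gamma)T}$, so the bound holds for any behavior. Now let $\varepsilon_\star\le\bar\varepsilon$.

**Step 1: unsteady phases.** Call phase $j$ *steady* if $j\ge3$ and phases $j-2,j-1,j$ are calm. This property is deterministic. The other phases cost at most $5U$, where
$$U=\sum_{j\text{ unsteady}}W_j\le3W_1+3C_0\iota^2W\sum_j\Delta_j .$$

**Step 2: the recursion.** Let $X$ and $\Omega$ be the sums of $W_j|u_j|$ and $W_j\omega_j$ over steady phases. We have $W_j\le2W_{j-1}$, and $|u_j|\le1$ in calm phases. Lemma 7 gives $X\le\frac12(X+U)+C\Omega$, and hence $\sum_{\text{steady}}W_jg_j\lesssim U+\Omega$. The martingale terms in Lemma 4 sum to $O(D\sqrt{T\iota})$ over the whole horizon. Therefore
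$$\mathrm{DynReg}_T\lesssim\iota^2(U+\Omega)+D\sqrt{T\iota}.$$

**Step 3: reward exploration.** Let $a_j(x)$ count all visits to $x$ in phase $j$, and divide the phases into blocks of $R$. In a calm phase $a_j\ge W_j\mu_j$, so
$$I_j\le\sum_x\frac{a_j(x)}{\sum_{i\le j\text{ in the block}}a_i(x)}.$$
Over the calm phases of one block this sums to at most $N(1+\log2T)$. There are $O(\iota+T/(WR))$ blocks. By Lemma 2 and $R\ge N/(DK)$,
$$\sum_{\text{steady}}W_j\langle\mu_j,b_j\rangle\lesssim\varepsilon T+\frac{N\iota^2}\varepsilon\Big(\iota+\frac T{WR}\Big)\lesssim\iota\,\varepsilon T+\frac{N\iota^3}\varepsilon .$$

**Step 4: collecting terms.** By (2), (3) and $W=DK\iota/\varepsilon^2$,
$$W\sum_j\Delta_j+Z^{14}WD\delta_BB_p=\widetilde{\mathcal O}(\Xi/\varepsilon^2).$$
Also $W_1\le\sqrt{W_1T}\le D^3Z^8\sqrt T$. With Lemma 6,
$$\mathrm{DynReg}_T=\widetilde{\mathcal O}\Big(\varepsilon T+\frac\Xi{\varepsilon^2}+\frac{(1+\Gamma)Z^{12}DK}\varepsilon+D^3Z^8\sqrt T\Big).$$
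Since $\varepsilon\asymp\varepsilon_\star$, this is $\widetilde{\mathcal O}(\Xi^{1/3}T^{2/3}+D^3N^8\sqrt{(1+\Gamma)T})$. ∎

## G Lower bound: proof of Theorem 2

**The MDPs.** Let $p=3/D$. One state $\star$ has reward $1$. The other states have reward $0$ and form a binary tree of depth at most $\log_2S$. At $\star$, every action leads to the root with probability $p$ and otherwise stays.

At a tree state, three actions aim at the parent and the two children, or at the state itself when these do not exist. The other actions aim at the state itself. There are $n_{\max}=(S-1)(A-3)\ge N/8$ rows of the latter kind, and we call $n$ of them *arms*.

A tree row $x$ jumps to $\star$ with probability $p+\tau(x)$, jumps to the root with probability $p-\tau(x)$, and otherwise goes where it aims. We set $\tau=0$ off the arms. In the *null* MDP all arms have $\tau=-\gamma$, where $\gamma\le p/2$. In *alternative $x$*, the arm $x$ has $\tau=+\gamma$ instead.

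**Diameter and gain.** A cycle runs from the root to the next jump, including any ensuing stay at $\star$. Without arms, its mean length is $1/p$. By heading for a given target it reaches that target with probability at least $1/2$, since $2p\log_2S\le1/2$. From any state a cycle begins within $1/p$ expected steps. By Wald's identity, the diameter is at most $3/p=D$.

For $h=\mathbf 1_\star/(2p)$ we have $\mathcal Lh=\frac12+\frac\tau{2p}$. So we may credit step $t$ with $\frac12+\frac{\tau_t(x_t)}{2p}$, which changes the expected total reward by at most $1/(2p)$. The null MDP has gain $1/2$. In alternative $x$, heading for $x$ and playing it gives at least $1/(4p)$ expected plays per cycle. Such cycles have mean length at most $3/(2p)$, so the gain is at least $\frac12+\frac\gamma{12p}$.

**Blocks.** For a budget $B>0$, put
$$L=\big\lceil(pn)^{1/3}(T/B)^{2/3}\big\rceil,\qquad \gamma=\tfrac1{32}\sqrt{pn/L}.$$
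The condition on $T$ ensures $n/p\le L\le T$ and $\gamma T\ge80$. In each full block of $L$ steps, independently choose the null MDP with probability $1/2$, and a uniformly random alternative otherwise. Leftover steps use the null MDP. The total variation is at most $4\gamma T/L\le B/8$.

Condition on the past at the start of a block. Let $M_x$ count the plays of arm $x$ in the block, and let $\mathbb P_0,\mathbb P_x$ be the laws of the block under the null MDP and alternative $x$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le2\gamma\log\frac{p+\gamma}{p-\gamma}\,\mathbb E_0M_x\le\frac{8\gamma^2}p\,\mathbb E_0M_x .$$
By the inequalities of Pinsker and Jensen, the total variation distance averaged over arms is at most $\sqrt{4\gamma^2L/(pn)}=1/16$. The expected credited regret of the block is thus at least
$$\frac\gamma{4p}\cdot\frac1n\sum_x\Big(\mathbb E_0M_x+\frac L6-\mathbb E_xM_x\Big)\ge\frac{\gamma L}{40p}.$$
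There are at least $T/(2L)$ full blocks, and leftover steps have nonnegative credited regret. So some fixed sequence has expected regret at least
$$\frac{\gamma T}{80p}-\frac1{2p}\gtrsim(nB/p^2)^{1/3}T^{2/3}.\tag{20}$$

**The rank term.** Every kernel change equals $2(\tau'-\tau)\bar w^\top$, where $\bar w=(\mathbf 1_\star-\mathbf 1_{\rm root})/2$. Take $n=\min\{K,n_{\max}\}$ and $B=B_p$. Let the $v_k$ be the indicators of the arms, and let $w_k=\bar w$. There are no shocks, and (20) gives $(D^2KB_p)^{1/3}T^{2/3}$.

**The shock term.** By Hoeffding's inequality and a union bound, some $V\in\{\pm1\}^{N\times K}$ makes all off-diagonal entries of $VV^\top/K$ at most $C\sqrt{\log N/K}$ in size. The diagonal entries are $1$. So every indicator $\mathbf 1_x$ lies within $\alpha=\min\{1,C\sqrt{\log N/K}\}$ in sup norm of the column span of $V$.

Take these columns as the $v_k$, with $w_k=\bar w$ and $n=n_{\max}$. Each $\tau'-\tau$ is $2\gamma$ times a signed sum of at most two indicators. A switch therefore needs a shock of size at most $8\gamma\alpha$, and the shocks total at most $\alpha B$. With $B=B_p\min\{1,\delta_B/\alpha\}$, (20) gives
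$$\Big(D^2NB_p\min\big\{1,\delta_B\sqrt{K/\log N}\big\}\Big)^{1/3}T^{2/3}.$$

**The reward term.** Use a binary tree on all $S$ states with deterministic moves, $n=n_{\max}$ arms, and Bernoulli rewards of mean $\frac12+\tau$. The block argument applies with $p=1/2$, $h=0$ and $B=B_r$. It gives $(NB_r)^{1/3}T^{2/3}$.

Taking the largest of the three bounds proves the theorem. ∎

## H Limitations

1. **Burn-in.** The coefficient of the $\sqrt T$ term is a polynomial of high degree. The bound of [5] is smaller at short horizons.
2. **Shocks.** The rank-only transition term is proved for $\delta_B\le N^{-14}$ and excluded above roughly $\sqrt K/N$. The range between them is open.
3. **Dominant reward drift.** The term $DKB_r$ is unmatched when both $DK\gg SA$ and $B_r\gg DB_p$.
4. **Tuning and computation.** SCOPE needs $D$, $K$ and $\varepsilon_\star$, and it maintains weights on an exponentially large net.
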